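# Pairwise Exceedance Probabilities, Extremal Indices, and Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the extremes of a stationary reversible Markov chain are determined by the probabilities of pairs of exceedances. We prove that, over $n$ steps, a function of such a chain taking $q$ values is within $256\,q(1+N)\,n\sum_{k\le n}\delta_k$ of its fitted Markov chain in total variation. Here $\delta_k$ is the error of the fit at lag $k$, and $N$ is the expected number of jumps of the fitted chain from its worst starting point. None of the factors $q$, $1+N$, $n$ can be replaced by one of smaller order. Consequently, if the covariances of exceedances are asymptotically geometric with ratio $1-\theta<1$, in a summed sense, then Leadbetter's condition $D(u_n)$ holds and the extremal index is $\theta$, with no ergodicity assumption. For every non-degenerate mixture of geometric sequences with ratios in a compact subset of $[0,1)$, we find the exact interval of possible extremal indices and show that $D(u_n)$ can fail.

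**Keywords:** Extremal Index; Reversible Markov Chains; Chapman–Kolmogorov Equations; MCMC.

## 1 Introduction

The extremal index of a Markov chain is usually studied through regeneration [19], tail chains [13], or drift conditions [11, 15, 16]. In their report on drift conditions and MCMC, Roberts, Rosenthal and Sousa [16] also make a claim of a different kind. Their Lemma 4.5 asserts that Leadbetter's mixing coefficient of any stationary Markov chain satisfies

$$\alpha_{n,l}\le \max_{k\ge l}\big|\mathbf P(X_k\le u\mid X_0\le u)-\mathbf P(X_0\le u)\big|. \tag{1.1}$$

If so, pairs of exceedances would control the dependence between whole blocks. The proof treats the exceedance indicators as a Markov chain, and (1.1) is false in general. The conclusion drawn from it, that geometrically ergodic chains satisfy $D(u_n)$, remains true because such chains are strongly mixing. Our purpose is to find how much of the idea behind (1.1) survives for reversible chains, which include all Metropolis–Hastings algorithms.

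Consider a function of a stationary reversible chain. Let $p$ be the probability of an exceedance, $c(k)$ the covariance of two exceedance indicators at lag $k$, and $\lambda=c(1)/c(0)$. We show that the entire exceedance pattern up to time $n$ is within

$$C(1+np)\,n\sum_{k=2}^n|c(k)-\lambda^kc(0)| \tag{1.2}$$

of a two-state Markov chain in total variation, where $C$ is an absolute constant. This corrects (1.1), and it gives a criterion that evaluates the extremal index without a drift function or irreducibility. Conversely, when the limiting covariances form a non-degenerate mixture of geometric sequences, with ratios in $[0,\rho]$ for some $\rho<1$, they determine neither the extremal index nor the validity of $D(u_n)$.

The closest earlier result is due to Burke and Rosenblatt [6]: a function of a finite stationary reversible chain that satisfies the Chapman–Kolmogorov equations exactly is Markov. Our Theorem 4.1 is a quantitative version of optimal order. Sarich, Noé and Schütte [20] bound the Chapman–Kolmogorov errors by spectral quantities, whereas we bound the law of the whole path by those errors. Bounds linear in pairwise covariances are classical for Gaussian sequences [4, 12] and for positively or negatively related indicators [3]. In general the Chen–Stein method needs a further term for long-range dependence [2]. To our knowledge, no such bound was known under reversibility alone.

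Section 2 fixes notation. Section 3 constructs chains with prescribed pair probabilities. The comparison theorem is proved in section 4. Section 5 applies it to two examples and shows that it is sharp.

## 2 The Extremal Index and Pair Probabilities

Let $\{X_k\}$ be real-valued and stationary, with distribution function $F$, and put $M_n=\max(X_1,\dots,X_n)$.

**Definition 2.1** *The process has extremal index $\theta$ if, for each $\tau>0$, there are levels $u_n$ with $n(1-F(u_n))\to\tau$ and $\mathbf P(M_n\le u_n)\to e^{-\theta\tau}$.*

The choice of levels is immaterial, since

$$|\mathbf P(M_n\le u)-\mathbf P(M_n\le v)|\le n|F(u)-F(v)|. \tag{2.1}$$

For a level $u$, let $\alpha_{n,l}$ be the largest absolute covariance between the indicators of $\{\max_{I}X_i\le u\}$ and $\{\max_{I'}X_i\le u\}$, over $I,I'\subseteq\{1,\dots,n\}$ with $\min I'-\max I\ge l$. Condition $D(u_n)$ says that $\alpha_{n,l_n}\to0$ at the levels $u_n$, for some $l_n=o(n)$; see [12].

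We write $p=\mathbf P(X_0>u)$ and $c(k)=\mathbf P(X_0>u,X_k>u)-p^2$, adding a subscript $n$ when $u=u_n$.

**Definition 2.2** *Let $\chi$ be a summable sequence with $\chi(0)=1$. Condition $C(\chi)$ holds if, for each $\tau>0$, there are levels $u_n$ with $np_n\to\tau$ and*

$$n\sum_{k=1}^n|c_n(k)-p_n\chi(k)|\to0. \tag{2.2}$$

In this case $\chi(k)=\lim_n\mathbf P(X_k>u_n\mid X_0>u_n)$ is the extremogram of [7].

We call $\{X_k\}$ a *function of a reversible chain* if $X_k=H(Z_k)$, where $H$ is measurable and $\{Z_k\}$ is a stationary Markov chain whose kernel $P$ is reversible with respect to its marginal law $\pi$. Inner products and norms are those of real $L^2(\pi)$. With $A=\{H>u\}$ and $f=1_A-p$ we have $c(k)=\langle f,P^kf\rangle$. The spectral theorem therefore gives

$$|c(k)|\le c(2j)\qquad(k\ge 2j). \tag{2.3}$$

If the reversible chain is geometrically ergodic, then $P$ has norm $\rho<1$ on the functions of mean zero [14, 17]. In that case $|c(k)|\le p\rho^k$, so (2.2) holds whenever the limits $\chi(k)$ exist. If $P$ is also a non-negative operator, a weak limit of spectral measures gives

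$$\chi(k)=\int t^k\,\mu(dt),\qquad \mu\text{ a probability measure on }[0,\rho],\quad \rho<1. \tag{2.4}$$

We shall see that, among the sequences (2.4), reversibility and $C(\chi)$ determine the extremal index exactly when $\mu$ is a point mass.

## 3 Examples with Prescribed Pair Probabilities

For $\chi$ as in (2.4), set

$$\theta_-=\Big(\sum_{k\ge0}\chi(k)\Big)^{-1},\qquad \theta_+=1-\chi(1).$$

These are the harmonic and arithmetic means of $1-t$ under $\mu$. Hence $\theta_-<\theta_+$ unless $\mu$ is a point mass.

**Theorem 3.1** *Let $\chi$ have the form (2.4), with $\mu$ not a point mass.*

*(i) If a function of a reversible chain satisfies $C(\chi)$ and has extremal index $\theta$, then $\theta_-\le\theta\le\theta_+$.*

*(ii) Every $\theta\in[\theta_-,\theta_+]$ is the extremal index of a real-valued, uniformly ergodic, reversible chain satisfying $C(\chi)$.*

*(iii) There is a real-valued, reducible, reversible chain that satisfies $C(\chi)$, has no extremal index, and violates $D(u_n)$ at the levels in (2.2).*

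The constructions attach an independent height to each cycle of a regenerative chain. This is a familiar device; compare [5].

Let $\{U_k\}$ be a stationary chain with law $\pi_0$ on a standard Borel space. From $x$ it *restarts* from a fixed law $\nu$ with probability $e(x)$. Otherwise it moves by a kernel $R$ with $R1=1-e$. We assume that:

- for some $k$, the probability of a restart at step $k$ is bounded away from zero over all starting points;
- $e$ vanishes outside a set $B$ of *visible* states, with $b=\pi_0(B)>0$.

Fix $0<a\le b$. Give the cycles independent heights in $\{0,1,2,\dots\}$, a height being at least $j$ with probability $a/(bj)$ for $j\ge1$. Let $\xi_k$ be the height of the cycle containing time $k$. Take a Borel injection $\iota$ of the state space into $(0,1)$, and put

$$X_k=\pm\big(\xi_k+\iota(U_k)\big),$$

with the plus sign exactly when $U_k\in B$.

**Lemma 3.1** *The process $\{X_k\}$ is a uniformly ergodic Markov chain. It satisfies $C(\chi)$ with $\chi(k)=b^{-1}\int_BR^k1_B\,d\pi_0$, and its extremal index is $\pi_0(e)/b$. It is reversible if $R$ is symmetric with respect to $\pi_0$ and $\nu$ is proportional to $e\,\pi_0$.*

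**Proof:** The variable $X_k$ is an injective function of the Markov chain $(U_k,\xi_k)$. The restart assumption gives Doeblin's condition for this chain. Under the last two hypotheses of the lemma, the transitions with and without a restart satisfy detailed balance separately.

Take $u_n=\lceil an/\tau\rceil$ and $r=a/(bu_n)$, so that $p_n=br\sim\tau/n$. Times $0$ and $k$ lie either in the same cycle or in different cycles, which gives

$$c_n(k)-p_n\chi(k)=r^2\big[\mathbf P(U_0\in B,U_k\in B)-b^2-b\chi(k)\big].$$

The bracket does not depend on $n$ and tends to zero as $k\to\infty$. This proves (2.2).

Let $L_n$ count the cycles having a visible time in $\{1,\dots,n\}$. Every cycle ends in $B$, so $L_n/n\to\pi_0(e)$ almost surely. Hence

$$\mathbf P(M_n\le u_n)=\mathbf E(1-r)^{L_n}\to e^{-\tau\pi_0(e)/b}.\qquad ∎$$

**Proof:** (Of Theorem 3.1) (i) We have $\mathbf P(M_n>u_n)\le p_n+n\mathbf P(X_0\le u_n<X_1)$. In the limit, $1-e^{-\theta\tau}\le\tau\theta_+$. Letting $\tau\to0$ gives the upper bound.

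The lower bound uses the classical variational principle for hitting times [1, Chapter 3]. For $z=1-1/n$,

$$\langle\varphi,(I-zP)^{-1}\varphi\rangle=\sup_\psi\big\{2\langle\varphi,\psi\rangle-\langle\psi,(I-zP)\psi\rangle\big\}.$$

Take $\varphi=1-1_A/p_n$, which equals one outside $A=\{H>u_n\}$. Restricting the supremum to functions that vanish on $A$ gives

$$\frac1n\sum_{k\ge0}z^k\,\mathbf P(M_{k+1}\le u_n)\le\frac1{np_n^2}\sum_{k\ge0}z^kc_n(k).$$

By (2.1) and dominated convergence, the left side tends to $\int_0^\infty e^{-t-\theta\tau t}dt=1/(1+\theta\tau)$. Averaging (2.3) over $n/4\le j\le n/2$ and using (2.2) shows that $\sup_{k>n}|c_n(k)|=o(n^{-2})$. The right side therefore tends to $1/(\tau\theta_-)$. Letting $\tau\to\infty$ gives $\theta\ge\theta_-$.

(ii) We apply Lemma 3.1, always with $\nu$ proportional to $e\,\pi_0$.

For $\theta_+$, let the state space be $[0,\rho]$, with every state visible. Take $\pi_0=\mu$, $R(t,\{t\})=t$ and $e(t)=1-t$. This gives the required $\chi$, and the extremal index is $\theta_+$.

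For $\theta_-$, we represent $\chi$ as a renewal sequence, as in Horn [8]. Let $\Lambda$ be the compression of multiplication by $t$ to the functions of mean zero in $L^2(\mu)$. Let $\omega$ be the spectral measure of $\Lambda$ at the vector $t-\chi(1)$. It is supported in $[0,\rho]$, and the Schur complement formula gives

$$\Big(\sum_{k\ge0}\chi(k)z^k\Big)^{-1}=1-z\chi(1)-z^2\int\frac{\omega(dt)}{1-zt},\qquad 0\le z\le1. \tag{3.1}$$

Adjoin a point $o$ to $[0,\rho]$, take $B=\{o\}$, and set

$$R(o,\{o\})=\chi(1),\quad R(o,dt)=\frac{\omega(dt)}{1-t},\quad R(t,\{t\})=t,\quad R(t,\{o\})=1-t.$$

By (3.1) at $z=1$, we have $e=\theta_-1_B$. The kernel $R$ is symmetric for the law $\pi_0$ proportional to a unit mass at $o$ plus $(1-t)^{-2}\omega(dt)$. The right side of (3.1) is one minus the generating function of the first return to $o$ under $R$. Thus $R^k(o,\{o\})=\chi(k)$, and the extremal index is $\theta_-$.

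For intermediate values, take the disjoint union of the two spaces, with the same kernels $R$ and a convex combination of the two laws $\pi_0$. This preserves $\chi$, while $\pi_0(e)/b$ runs through $[\theta_-,\theta_+]$. In every case the probability of a restart at step two is bounded away from zero.

(iii) Construct the chains with indices $\theta_-$ and $\theta_+$ using the same $a$, and injections $\iota$ with disjoint ranges. Choose between them by one fair coin toss, and let $\Theta$ be the chosen index. The result is a reversible chain. Both components have the same $p_n$, so it satisfies $C(\chi)$.

Now $\mathbf P(M_n\le u_n)\to\mathbf Ee^{-\Theta\tau}$, which is not an exponential function of $\tau$. Hence there is no extremal index. Taking $I$ and $I'$ to be the first and last thirds of $\{1,\dots,n\}$, and using the mixing of each component, we also obtain

$$\liminf_n\alpha_{n,\lfloor n/3\rfloor}\ge\operatorname{Var}(e^{-\Theta\tau/3})>0.\qquad ∎$$

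The right side of (1.1) is at most $p$, so part (iii) disproves that inequality. For a fixed large $n$ the violation persists if the chain is redrawn from its stationary law with a sufficiently small probability at each step. Thus (1.1) also fails for uniformly ergodic reversible chains.

Without reversibility, even a geometric $\chi$ does not determine the extremal index.

**Proposition 3.1** *There are real-valued uniformly ergodic chains satisfying $C(\chi)$ with $\chi(k)=2^{-k}$ whose extremal indices are $1/2$ and $7/16$.*

**Proof:** The first construction above, with $\mu$ the point mass at $1/2$, has index $1/2$.

For the other chain, write $1$ for a visible time and $0$ for an invisible one. Let a cycle have the pattern $1$, $11$, $101$ or $1^{3+G}$ with probabilities $1/7$, $4/7$, $1/7$, $1/7$, where $\mathbf P(G=j)=2^{-j}$ for $j\ge1$. A finite chain satisfying the assumptions of Lemma 3.1 produces these cycles. A cycle has on average $16/7$ visible times, and $(16/7)2^{-k}$ pairs of visible times at distance $k$. Hence $\chi(k)=2^{-k}$ and $\theta=7/16$. ∎

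## 4 Extremal Index and Reversibility

Let $\{Z_k\}$ be any stationary reversible chain, and fix $n\ge2$. Let $Y_k=h(Z_k)$ take $q$ values, called *letters*, each with positive probability. Write $1_a$ for the indicator of $\{h=a\}$. The *fitted chain* $\{\bar Y_k\}$ is the stationary chain with the same marginal law and with transition matrix

$$Q(a,b)=\mathbf P(Y_1=b\mid Y_0=a).$$

It is reversible. Total variation distance is the supremum over events of the difference in probability. We use three quantities:

- $\varepsilon_n$ is the distance between the laws of $(Y_0,\dots,Y_n)$ and $(\bar Y_0,\dots,\bar Y_n)$;
- $\delta_k$ is the distance between the laws of $(Y_0,Y_k)$ and $(\bar Y_0,\bar Y_k)$;
- $N$ is the expected number of changes of letter in $n$ steps of the fitted chain, maximized over the initial letter.

Define

$$g_b(x)=P1_b(x)-Q(h(x),b),\qquad \sigma_b^2=\sum_{i=0}^{m-1}\|P^ig_b\|^2,\qquad m=\lfloor n/2\rfloor.$$

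Then $\sum_bg_b=0$, and $\langle g_b,1_a\rangle=0$ for all $a,b$.

Let $\Psi$ be a $[0,1]$-valued function of words of a fixed length. Write $\Psi_i(y_0,\dots,y_i)$ for its expectation when this initial segment is continued using $Q$. Omitted arguments are the letters $Y_0,Y_1,\dots$. Then

$$\mathbf E[\Psi_{i+1}-\Psi_i\mid Z_0,\dots,Z_i]=\sum_bg_b(Z_i)\,\Psi_{i+1}(Y_0,\dots,Y_i,b). \tag{4.1}$$

Since $\sum_bg_b=0$, we may subtract $1/2$ from the last factor. Taking absolute values gives the elementary bound

$$\varepsilon_n\le\frac n2\sum_b\int|g_b|\,d\pi. \tag{4.2}$$

This is linear in the $g_b$, whereas the errors in the pair probabilities are quadratic. Time reversal will supply the second factor.

Split the kernel as $P=S+J$, where $S$ contains the transitions that preserve the letter and $J$ those that change it. Both are self-adjoint contractions, and $S$ commutes with multiplication by each $1_a$. Put

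$$\kappa=J1,\qquad \|\varphi\|_\kappa^2=\int\varphi^2\kappa\,d\pi.$$

Let $T_0=0$, and let $T_k$ be the time of the $k$-th change of letter. Then

$$\sum_{l\ge0}S^l\kappa(x)=\mathbf P_x(T_1<\infty)\le1. \tag{4.3}$$

Finally, set

$$s_b^2=\sum_{l=0}^{n-2}\|S^{\lfloor l/2\rfloor}g_b\|^2,\qquad W_b=\sum_{l=0}^{n-2}|S^lg_b|,\qquad W=\sum_bW_b.$$

The first lemma compares resolvent norms of the kind used by Kipnis and Varadhan [10].

**Lemma 4.1** *For every letter $b$, we have $s_b\le4\sigma_b$.*

**Proof:** By symmetry and $2|\varphi(x)\varphi(y)|\le\varphi(x)^2+\varphi(y)^2$,

$$|\langle\varphi,S\varphi\rangle|\le\|\varphi\|^2-\|\varphi\|_\kappa^2,\qquad|\langle\varphi,J\varphi\rangle|\le\|\varphi\|_\kappa^2.$$

For $-1<z<1$ it follows that $-zJ\le I-zS$ as quadratic forms. Hence $I-zP\le2(I-zS)$, and so

$$(I-zS)^{-1}\le2(I-zP)^{-1}.$$

Averaging the inequalities for $z$ and $-z$ gives

$$\sum_{i\ge0}z^{2i}\|S^ig_b\|^2\le2\sum_{i\ge0}z^{2i}\|P^ig_b\|^2.$$

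Choose $z$ with $z^{2m}=1/2$. The left side is at least $\frac12\sum_{i<m}\|S^ig_b\|^2\ge s_b^2/4$. Since $\|P^ig_b\|$ is non-increasing, grouping the terms in blocks of length $m$ bounds the right side by $4\sigma_b^2$. ∎

The next lemma is the main estimate. It bounds a sum of $n-1$ absolute values with no loss depending on $n$, by cutting each sojourn at its midpoint.

**Lemma 4.2** *For every letter $b$, we have $\|W_b\|_\kappa\le\sqrt2\,s_b$.*

**Proof:** Let $\varphi\ge0$ satisfy $\|\varphi\|_\kappa\le1$. The measure $\pi(dx)S^{2i}(x,dy)\kappa(x)\kappa(y)$ is symmetric. Hence, by (4.3),

$$\sum_{i\ge0}\|S^i(\kappa\varphi)\|^2=\sum_{i\ge0}\langle\kappa\varphi,S^{2i}(\kappa\varphi)\rangle\le\sum_{i\ge0}\langle\kappa\varphi^2,S^{2i}\kappa\rangle\le1.$$

With $i=\lfloor l/2\rfloor$ we have $|S^lg_b|\le S^{l-i}|S^ig_b|$, and therefore

$$\langle\kappa\varphi,|S^lg_b|\rangle\le\langle S^{l-i}(\kappa\varphi),|S^ig_b|\rangle\le\|S^i(\kappa\varphi)\|\,\|S^ig_b\|.$$

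Each $i$ arises from at most two values of $l$. Summing over $l$ and applying the Cauchy–Schwarz inequality gives $\langle\kappa\varphi,W_b\rangle\le\sqrt2\,s_b$. Take the supremum over $\varphi$. ∎

Let $\Delta(x)$ be the total variation distance between the law of $(Y_0,\dots,Y_{n-1})$ given $Z_0=x$ and that of $(\bar Y_0,\dots,\bar Y_{n-1})$ given $\bar Y_0=h(x)$.

**Lemma 4.3** *With $L=\lfloor4N\rfloor+1$, we have $\|\Delta\|_\kappa\le L\|W\|_\kappa$.*

**Proof:** Let $K=\sum_{l\ge0}S^lJ$ be the kernel from $Z_0$ to $Z_{T_1}$. For $\varphi\ge0$, symmetry and (4.3) give

$$\langle\kappa,K\varphi\rangle=\Big\langle\sum_lS^l\kappa,J\varphi\Big\rangle\le\langle1,J\varphi\rangle=\langle\kappa,\varphi\rangle. \tag{4.4}$$

Since $K1\le1$, the operator $K$ is a contraction for $\|\cdot\|_\kappa$.

Suppose $\Psi\in[0,1]$ depends on $(y_0,\dots,y_j)$, where $j\le n-1$, and let $h(x)=a$. Before time $T_1$ every letter is $a$. Summing (4.1) up to that time gives

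$$\mathbf E_x[\Psi_{T_1\wedge j}-\Psi_0]=\sum_{l<j}\sum_b\beta_{a,l,b}\,S^lg_b(x), \tag{4.5}$$

where $\beta_{a,l,b}=\Psi_{l+1}(a,\dots,a,b)-\frac12\in[-\frac12,\frac12]$. In particular, (4.5) has absolute value at most $W(x)/2$.

Now stop the word at time $T_L\wedge(n-1)$. Let $r_x$ be the law of the stopped word given $Z_0=x$, and let $\bar r$ be the corresponding law for the fitted chain started at $h(x)$. Apply (4.5) at the times $T_0,\dots,T_{L-1}$, using the strong Markov property, with $\Psi$ a function of the stopped word. This yields

$$\sum_w\big(r_x(w)-\bar r(w)\big)_+\le\frac12\sum_{k<L}K^kW(x). \tag{4.6}$$

Call a stopped word *short* if it ends before time $n-1$. A short word contains $L$ changes. By Markov's inequality, the short words have total $\bar r$-mass at most $N/L\le1/4$.

Let $\Psi\in[0,1]$ now be any function of $(y_0,\dots,y_{n-1})$. Let $v(w)$ be its conditional expectation under $\mathbf P_x$ given the stopped word $w$, and $\bar v(w)$ its expectation when $w$ is continued using $Q$. Then

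$$r_xv-\bar r\,\bar v\le(r_x-\bar r)_++\min(r_x,\bar r)\,(v-\bar v).$$

Consider $w$ with $r_x(w)>0$. If $w$ is not short, then $v(w)=\bar v(w)$. If it is short, the strong Markov property gives $v(w)-\bar v(w)\le\mathbf E_x[\Delta(Z_{T_L})\mid w]$.

Sum over $w$, use $\min(r_x,\bar r)\le\sqrt{r_x\bar r}$ and the Cauchy–Schwarz inequality, and take the supremum over $\Psi$. With (4.6), we obtain

$$\Delta(x)\le\frac12\sum_{k<L}K^kW(x)+\frac12\big(K^L(\Delta^2)(x)\big)^{1/2}.$$

By (4.4), $\|\Delta\|_\kappa\le\frac L2\|W\|_\kappa+\frac12\|\Delta\|_\kappa$. The last term is finite because $\Delta\le1$, so it can be subtracted. ∎

**Theorem 4.1** *For every $q$-valued function of a stationary reversible Markov chain, and every $n\ge2$,*

$$\varepsilon_n\le128(1+N)\,n\Big(\sum_b\sigma_b\Big)^2\le256\,q\,(1+N)\,n\sum_{k=2}^n\delta_k. \tag{4.7}$$

**Proof:** Let $\Phi\in[0,1]$ be a function of $(y_0,\dots,y_n)$. By (4.1),

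$$\mathbf E\Phi(Y)-\mathbf E\Phi(\bar Y)=\sum_{j=0}^{n-1}\sum_b\mathbf E\big[g_b(Z_j)\,\Phi_{j+1}(Y_0,\dots,Y_j,b)\big].$$

The vectors $(Z_0,\dots,Z_j)$ and $(Z_j,\dots,Z_0)$ have the same law. Each summand is therefore of the form $\mathbf E[g_b(Z_0)\Psi(Y_0,\dots,Y_{n-1})]$, with $\Psi\in[0,1]$. Since $g_b$ is orthogonal to every function of $h$, this equals

$$\int g_b(x)\,\mathbf E_x[\Psi-\Psi_0]\,\pi(dx).$$

Split the inner expectation at time $T_1\wedge(n-1)$. For $h(x)=a$, (4.5) and the Markov property give

$$\mathbf E_x[\Psi-\Psi_0]=\sum_{l=0}^{n-2}\sum_d\beta_{a,l,d}\,S^lg_d(x)+\sum_{l=0}^{n-2}S^lJ\gamma_{a,l}(x).$$

Here $\gamma_{a,l}(y)$ compares two ways of completing a word that begins with $l+1$ copies of $a$. It is the expectation of $\Psi$ when the remaining letters come from $Z$ started at $y$, minus that when they come from $\bar Y$ started at $h(y)$. Thus $|\gamma_{a,l}|\le\Delta$.

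Multiply by $g_b1_a$, integrate, and sum over $a$. The first sum contributes at most

$$\frac12\sum_d\sum_{l=0}^{n-2}\big\langle|S^{\lfloor l/2\rfloor}g_b|,|S^{\lceil l/2\rceil}g_d|\big\rangle\le\frac12\,s_b\sum_ds_d$$

in absolute value. In the second sum, move $S^l$ onto $g_b$. Both marginals of $\pi(dx)J(x,dy)$ equal $\kappa\pi$, so by Lemmas 4.2 and 4.3 its contribution is at most

$$\langle W_b,J\Delta\rangle\le\|W_b\|_\kappa\|\Delta\|_\kappa\le2L\,s_b\sum_ds_d.$$

Summing over $b$ and $j$ gives $\varepsilon_n\le n(2L+\frac12)(\sum_bs_b)^2$. Since $2L+\frac12\le8(1+N)$, Lemma 4.1 proves the first inequality.

For the second, define the matrices

$$C_k(a,b)=\mathbf P(Y_0=a,Y_k=b),\qquad G_k(a,b)=\langle g_a,P^kg_b\rangle.$$

Expanding the definition of $g_b$ gives

$$G_k=C_{k+2}-Q^{\mathsf T}C_{k+1}-C_{k+1}Q+Q^{\mathsf T}C_kQ. \tag{4.8}$$

By reversibility, the corresponding matrices for the fitted chain satisfy $Q^{\mathsf T}\bar C_k=\bar C_kQ=\bar C_{k+1}$. We may therefore replace each $C_i$ in (4.8) by $C_i-\bar C_i$, whose entrywise $\ell^1$ norm is $2\delta_i$. This norm does not increase under right multiplication by $Q$ or left multiplication by $Q^{\mathsf T}$. The rows of $G_k$ sum to zero, so its trace is at most half its norm. Hence

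$$\sum_b\|P^ig_b\|^2=\operatorname{tr}G_{2i}\le\delta_{2i+2}+2\delta_{2i+1}+\delta_{2i}.$$

As $\delta_0=\delta_1=0$, summing over $i<m$ gives $\sum_b\sigma_b^2\le2\sum_{k=2}^n\delta_k$. Finally, $(\sum_b\sigma_b)^2\le q\sum_b\sigma_b^2$. ∎

We now specialize to exceedances. Part (i) below is (1.2), part (ii) replaces (1.1), and part (iii) is an analogue of the normal comparison lemma [12].

**Corollary 4.1** *Let $\{X_k\}$ be a function of a reversible chain, and let $Y_k=1\{X_k>u\}$, with $0<p<1$. Put $\lambda=c(1)/c(0)$. Then:*

*(i) $\displaystyle\varepsilon_n\le2^{12}(1+np)\,n\sum_{k=2}^n|c(k)-\lambda^kc(0)|$;*

*(ii) $\alpha_{n,l}\le|\lambda|^lc(0)+3\varepsilon_n$ for $l\ge1$;*

*(iii) the law of $(Y_0,\dots,Y_n)$ is within $\displaystyle2^{14}(1+np)\,n\sum_{k=1}^n|c(k)|$ of that of independent Bernoulli$(p)$ variables;*

*(iv) if $P$ has norm $\rho<1$ on the functions of mean zero, then*

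$$\varepsilon_n\le\frac{2^{11}(1+np)\,n\,\|g_1\|^2}{1-\rho^2},\qquad\text{where }\ \|g_1\|^2=c(2)-\lambda^2c(0).$$

**Proof:** The fitted chain has $Q(y,1)=p+\lambda(y-p)$ and covariances $\lambda^kc(0)$. Thus $\delta_k=2|c(k)-\lambda^kc(0)|$. It leaves its more probable letter with probability at most $2p$ per step, and the two kinds of change alternate. Hence $N\le1+4np$, and (i) follows from (4.7).

In the fitted chain, the conditional probability of a past or future event given $\bar Y_i$ is an affine function of $\bar Y_i$ with slope in $[-1,1]$. Events at distance at least $l$ therefore have covariance at most $|\lambda|^lc(0)$ in absolute value. Replacing $\bar Y$ by $Y$ changes such a covariance by at most $3\varepsilon_n$. This proves (ii).

Jensen's inequality for the spectral measure gives $\lambda^{2j}c(0)\le c(2j)$. The sum in (i) is thus at most $3\sum_{k=2}^n|c(k)|$. A step-by-step coupling puts the fitted chain within $2n|c(1)|$ of independence. This proves (iii).

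Finally, $g_1=-g_0=Pf-\lambda f$, which gives the formula for $\|g_1\|^2$. In (iv) we have $\sigma_b^2\le\|g_1\|^2/(1-\rho^2)$, and the first inequality in (4.7) applies. ∎

**Theorem 4.2** *Let $\{X_k\}$ be a function of a reversible chain, and let $0<\theta\le1$. If $C(\chi)$ holds with $\chi(k)=(1-\theta)^k$, then the extremal index exists and equals $\theta$. Moreover, at the levels in (2.2), $\varepsilon_n\to0$ and $D(u_n)$ holds.*

**Proof:** The term $k=1$ in (2.2) gives $\lambda_n\to1-\theta\in[0,1)$. Hence $\sum_k|\lambda_n^k-(1-\theta)^k|\to0$. Since $c_n(0)=p_n(1-p_n)$, condition (2.2) and Corollary 4.1(i) give $\varepsilon_n\to0$. Part (ii) of the corollary then gives $D(u_n)$. Also,

$$\mathbf P(M_n\le u_n)=(1-p_n)\big(1-p_n(1-\lambda_n)\big)^{n-1}+o(1)\to e^{-\theta\tau}.\qquad ∎$$

By Theorem 3.1, no other sequence of the form (2.4) forces $D(u_n)$, or the existence of the extremal index, or its value. By Proposition 3.1, uniform ergodicity cannot take the place of reversibility.

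## 5 Some Examples

### 5.1 Random walk Metropolis algorithm on a standard normal density

Let the target density $\pi$ be standard normal, and let the proposal from $x$ be uniform on $(x-1,x+1)$. The comparison theorem gives the extremal index $1/2$ together with the first correction to the limit law.

**Theorem 5.1** *For this stationary chain, and levels with $np_n=\tau>0$,*

$$\varepsilon_n=O\Big(\frac1{\log n}\Big),\qquad \mathbf P(M_n\le u_n)=\exp\Big\{-\frac\tau2\Big(1-\frac1{u_n}\Big)\Big\}+O\Big(\frac1{\log n}\Big).$$

**Proof:** The chain is geometrically ergodic [9], so Corollary 4.1(iv) applies. Let $u\ge2$ and $A=(u,\infty)$. From a point of $A$ every downward proposal is accepted, so

$$P1_A(x)=\tfrac12+\tfrac12\min(x-u,1)\qquad(x>u).$$

For $u-1<x\le u$ we have $P1_A(x)\le p/(2\pi(x))$, and $P1_A$ vanishes for smaller $x$. The function $g_1$ is the residual of the best approximation to $P1_A$ by a function constant on $A$ and on its complement. Hence

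$$\|g_1\|^2\le\frac14\int_u^\infty(x-u)^2\pi(x)\,dx+\frac{p^2}4\int_{u-1}^u\frac{dx}{\pi(x)}=O(p/u^2).$$

For the last integral we used $p\le\pi(u)/u$ and $\pi(u)/\pi(x)\le e^{-(u-1)(u-x)}$. Since $u_n^2\sim2\log n$, the first assertion follows.

The normal tail also gives $Q(1,0)=\frac12-\frac1{2u}+O(u^{-3})$. The fitted chain has no exceedance in $n$ steps with probability $e^{-\tau Q(1,0)}+O(1/n)$. This proves the second assertion. ∎

### 5.2 A Gaussian autoregression

The last example in [16] is the chain with $P(x,\cdot)=N(x/2,3/4)$. Its extremal index is shown there to be positive, and it equals one by Berman's theorem [4]. The chain is reversible with $\rho=1/2$. The standard formula for bivariate normal probabilities gives

$$c(k)=\int_0^{2^{-k}}\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr.$$

When $np_n=\tau$, this yields $\lambda_n=n^{-1/3+o(1)}$, and Corollary 4.1(iv) yields

$$\varepsilon_n\le n^{-3/5+o(1)}.$$

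The two-state chain thus approximates the whole exceedance pattern more accurately than independence approximates the maximum alone. The latter error is of order $\lambda_n$, in agreement with Rootzén [18].

Here the elementary bound (4.2) does not even tend to zero. Indeed, $P1_A(x)/p\to0$ for each fixed $x$, while $Q(0,1)/p\to1$. Fatou's lemma then gives $\liminf n\int|g_1|\,d\pi\ge\tau$.

### 5.3 Sharpness of the comparison theorem

**Theorem 5.2** *There are functions of stationary reversible chains with the following properties.*

*(i) For any fixed $0<t<1$ and all large $n$: $q=2$, $N\le5$, $n\sum_{k\le n}\delta_k\le2t^2$ and $\varepsilon_n\ge t^2/6$.*

*(ii) As $n\to\infty$: $q=3$, $n\sum_{k\le n}\delta_k=O(1/n)$, and $\varepsilon_n$ is bounded away from zero.*

*(iii) For $n=2$ and any odd prime $q$: $\varepsilon_2=\frac12(q-1)\delta_2>0$.*

Thus the last bound in (4.7) has the correct linear dependence on the pair errors. None of the factors $n$, $1+N$ and $q$ can be replaced by one of smaller order while the others are kept.

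**Proof:** (i) Draw a fair sign $s$ once. Given $s$, let the $Y_k$ be independent Bernoulli variables with mean $(1+ts)/n$. The chain $(s,Y_k)$ is reversible, with $p=1/n$ and $c(k)=t^2/n^2$ for $k\ge1$. Hence $N\le5$ and $\delta_k\le2t^2/n^2$. The probability of the zero word tends to $e^{-1}\cosh t$, while for the fitted chain it tends to $e^{-1}$. The difference exceeds $t^2/6$.

(ii) Let $\eta=1/n$. The states are pairs $(a,s)\in\{0,1,2\}\times\{\pm1\}$, and $h(a,s)=a$. The letter moves according to

$$\begin{pmatrix}\frac14+\eta(1+s)&\frac14&\frac12-\eta(1+s)\\[2pt] \frac14&\frac14&\frac12\\[2pt] \frac12-\eta(1+s)&\frac12&\eta(1+s)\end{pmatrix},$$

and the sign changes exactly at the transitions $1\to1$. The resulting six-state matrix $P$ is symmetric. The matrix $Q$ is obtained by putting $s=0$ above, so $|g_b|\le\eta$.

At $\eta=0$, both $P$ and $Q$ are irreducible and aperiodic. For small $\eta$ their norms on functions of mean zero are therefore at most a fixed $\rho<1$. Solving (4.8) gives

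$$C_k-\bar C_k=\sum_{i+j+l=k-2}(Q^{\mathsf T})^iG_lQ^j.$$

The rows and columns of $G_l$ sum to zero, so each term is $O(\eta^2\rho^{k-2})$. It follows that $\sum_k\delta_k=O(\eta^2)$.

A transition $2\to2$ requires $s=1$. Between any two such transitions, the number of transitions $1\to1$ must therefore be even.

In the fitted chain, the excursions from the letter $2$ are independent, with mean length three and bounded variance. The first $\lfloor n/4\rfloor$ of them are thus complete by time $n$ with probability tending to one. Each is the loop $2\to2$ with probability $\eta$, so exactly two are loops with probability tending to $e^{-1/4}/32$. Every other excursion contains an odd number of transitions $1\to1$ with probability bounded away from zero and one. The parity between the two loops is therefore asymptotically fair, and $\liminf\varepsilon_n\ge e^{-1/4}/64$.

(iii) Let $\ell$ be the Legendre symbol modulo $q$. On $\mathbb Z_q\times\{\pm1\}$, take $h(a,s)=a$ and the symmetric transition matrix

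$$P\big((a,s),(b,s')\big)=\frac1{2q}\Big(1+\frac{s+s'}2\,\ell(a+b)\Big).$$

Under the uniform stationary law, the fitted chain is independent and uniform, whereas

$$\mathbf P(Y_0=a,Y_1=b,Y_2=d)=q^{-3}\Big(1+\frac14\,\ell(a+b)\,\ell(b+d)\Big).$$

Hence $\varepsilon_2=(q-1)^2/(8q^2)$. The identity $\sum_b\ell(a+b)\ell(b+d)=q\,1\{a=d\}-1$ gives $\delta_2=(q-1)/(4q^2)$. ∎

Example (ii) uses three letters. We do not know whether the factor $1+np$ in Corollary 4.1 is needed for two letters. At the levels that define the extremal index this factor is bounded, and example (i) shows that (1.2) then has the right order even for the distribution of the maximum.
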